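# Bilinear surrogates of hyperbolic nonlinear systems with closed-loop guarantees for every controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one finite-dimensional bilinear system can replace a nonlinear plant in closed loop, over an infinite horizon and for every controller. The plant is $C^1$ and control affine, has an additive disturbance, and operates on compact state and input sets. Approximation theorems based on fading memory exclude unstable plants. We show that uniform hyperbolicity suffices, together with a spectral condition on the unstable directions. Both hold near every hyperbolic equilibrium, and the second is automatic if at most one direction is unstable. For every $\varepsilon>0$, we construct a bilinear surrogate with the same state and control trajectories as the plant, up to a change of relative size $\varepsilon$ in the disturbance. Closed-loop $\mathcal L_p$-gain bounds then transfer in both directions, with an $O(\varepsilon)$ loss in gain and disturbance range. Conversely, an isolated saddle–sink connection forces a positive error in every dimension. For the damped inverted pendulum with enough torque to hold it horizontal, arbitrarily accurate surrogates exist exactly when the angle range does not pass the horizontal.

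## 1 Introduction

Koopman-based control replaces a nonlinear plant by a bilinear surrogate, designs a controller for the surrogate, and transfers the guarantees to the plant. Strässer et al. [1], building on SafEDMD [2], develop this program for stability and $\mathcal L_2$-performance. They assume a projection error bound that is proportional to state and input, and they name its derivation as an open problem. Kernel methods provide bounds of this form [3]; see [4] for an overview. Such bounds describe the surrogate on the image of the dictionary, which a running surrogate generally leaves. They do not say whether a controller that works for the plant also works for the surrogate.

This raises a basic question: *which plants have a bilinear model that behaves like the plant in every feedback loop?* Exact bilinear embeddings require a finite-dimensional Lie algebra [5, 6]. Approximate bilinear models exist on finite horizons, by Fliess [7] and Sussmann [8], and on infinite horizons for systems with fading memory [9, 10]. Stabilization falls outside both cases, since the horizon is infinite and the plant amplifies its past.

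In this paper, we show that instability is no obstacle. For hyperbolic plants satisfying a spectral condition, we construct bilinear surrogates with an arbitrarily small proportional residual along their own trajectories, uniformly in time (Theorem 4). This covers a fixed neighborhood of every hyperbolic equilibrium, without non-resonance conditions (Corollary 5). State constraints and gain bounds then transfer between plant and surrogate for every controller, with a small loss (Corollary 9). We also show that an isolated saddle–sink connection excludes arbitrarily accurate surrogates (Theorem 10). Together, these results give exact criteria for scalar systems with additive input and for the damped pendulum. They are existence results, and we do not bound the dimension of the surrogate.

The proof separates the plant into a part with fading memory and an unstable part that is triangular and affine in each block. This step adapts the non-stationary normal forms of smooth dynamics; see Guysinsky and Katok [11] and Kalinin [12]. The Grobman–Hartman theorem for control systems in [13] uses transformations that depend on the entire input signal. Ours depends only on the past, so a dynamical system can approximate it. The obstruction is related to the result of Liu, Ozay, and Sontag [14] that multiple limit sets obstruct continuous one-to-one linear immersions. Ours concerns approximate models and needs no continuity of the lifting.

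Section 2 defines the approximation problem and Section 3 constructs the surrogates. Section 4 gives the closed-loop consequences and Section 5 the obstruction. Section 6 contains examples and Section 7 concludes. The longer proofs are in the appendices.

**Notation.** We write $[a:b]=[a,b]\cap\mathbb Z$, $|\cdot|$ for the Euclidean and induced norms, and $\|\cdot\|_p$ for the $\mathcal L_p$-norm on $[0,T]$. For a multi-index $\alpha$, $|\alpha|$ is its order. For a block vector $x$, the symbols $x_{<j}$ and $x_{\ge j}$ collect the indicated blocks. The letter $c$ denotes positive constants that may change from line to line.

## 2 Problem setting

We consider
$$\dot x=F(x,v):=f(x)+g(x)u+w,\qquad v=(u,w),\tag{1}$$
where $f,g$ are $C^1$ on $\mathbb R^n$ and $f(0)=0$. The sets $\mathbb X,\mathbb W\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact neighborhoods of the origin. The input set $\mathbb V=\mathbb U\times\mathbb W$ is convex, and inputs are measurable.

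A *surrogate* is a bilinear system
$$\dot z=Az+B_0v+\tilde B(v\otimes z),\qquad \hat x=Cz,\qquad z(0)=\Phi(x^\circ),\tag{2}$$
with a lifting $\Phi:\mathbb X\to\mathbb R^N$ satisfying $\Phi(0)=0$ and $C\Phi(x)=x$. We require $w$ to enter $\dot{\hat x}$ as it does in (1). Thus the *residual*
$$r=\dot{\hat x}-F(\hat x,v)$$
is a function of $(z,u)$ alone.

**Definition 1.** The surrogate is *$\varepsilon$-faithful* if
$$\|r\|_p\le\varepsilon\big(|x^\circ|+\|(\hat x,u)\|_p+\|w\|_p\big)\tag{3}$$
for all $p\in[1,\infty]$, $T>0$, $x^\circ\in\mathbb X$, and $v:[0,T]\to\mathbb V$ such that $\hat x([0,T])\subseteq\mathbb X$.

The surrogate is lifted once and never reprojected. We measure a residual because an unstable plant amplifies small errors in open-loop prediction. We measure it in the coordinates of the plant because a lifted residual depends on scaling. For example, with $w=0$, the dictionary $(x,\delta f(x),\delta(g(x)-g(0)))$ admits a lifted proportional error of order $\delta$ for every plant.

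**Remark 2.** If two plants differ by at most $\delta|(x,u)|$ on $\mathbb X\times\mathbb U$, then an $\varepsilon$-faithful surrogate of one is $(\varepsilon+\delta)$-faithful for the other. In particular, a surrogate may be built from estimates of $f$ and $g$, and only the error of these estimates is added.

## 3 Faithful bilinear surrogate models

### 3.1 Main result

Partition the state as $x=(x_0,x_1,\dots,x_k)$ with $x_j\in\mathbb R^{n_j}$. The block $x_0$ will be stable and the others unstable, in order of increasing growth rate. We allow $n_0=0$ or $k=0$.

A compact convex set $\mathcal J\subset\mathbb R^{n\times n}$ has a *$(j,\lambda)$-gap* if
$$P(J-\lambda I)+(J-\lambda I)^\top P\succ0\qquad\text{for all }J\in\mathcal J\tag{4}$$
for some $P=\operatorname{diag}(-P_-,P_+)$, partitioned according to $(x_{<j},x_{\ge j})$, with $P_\pm\succ0$. Either block may be empty. This is the dominance inequality of Forni and Sepulchre [15].

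**Assumption 3.** After a linear change of coordinates and a $C^1$ modification of $f,g$ outside $\mathbb X$, the Jacobians $\partial_xF(x,v)$, for $x\in\mathbb R^n$ and $v\in\mathbb V$, lie in a compact convex set $\mathcal J$ with the following properties.

- **(i) Hyperbolicity.** $\mathcal J$ has a $(1,0)$-gap.
- **(ii) Spectral condition.** There are $0<\mu_1\le\nu_1\le\dots\le\mu_k\le\nu_k$ such that, for each $j\in[1:k]$, $\mathcal J$ has a $(j,\mu_j)$-gap and a $(j+1,\nu_j)$-gap, and either $n_j=1$ or $\nu_j-\mu_j<\mu_1$.

For $k=0$, this is contraction. With one unstable direction, (ii) follows from (i) by taking $\mu_1$ small and $\nu_1$ large. The assumption does not restrict $\mathbb W$.

**Theorem 4.** *Under Assumption 3, there is an $\varepsilon$-faithful surrogate for every $\varepsilon>0$. Its lifting is smooth and satisfies $|x|\le|\Phi(x)|\le L_\Phi|x|$ on $\mathbb X$ for some $L_\Phi$.*

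*Proof.* See Appendix C. ∎

**Corollary 5.** *If $\partial f(0)$ has no eigenvalue on the imaginary axis, then there are neighborhoods $\mathbb X$ and $\mathbb U$ on which $\varepsilon$-faithful surrogates exist for every $\varepsilon>0$ and every $\mathbb W$.*

*Proof.* Bring $A_*=\partial f(0)$ to block-diagonal form, with a Hurwitz block followed by one block for each positive real part $\lambda_1<\dots<\lambda_k$. Set $\mu_j=\lambda_j-\delta$ and $\nu_j=\lambda_j+\delta$ with $\delta$ small. Lyapunov equations give all required gaps for $A_*$, and hence for a small ball $\mathcal J$ around it.

Multiply $f(x)-A_*x$ and $g(x)-g(0)$ by $\chi(x/\rho)$, where $\chi$ is a smooth cutoff equal to one on the unit ball. The modified drift has Jacobian $A_*+o(1)$ as $\rho\to0$, and the modified $g$ has bounded derivative. Assumption 3 thus holds on the ball of radius $\rho$ if $\rho$ and $\mathbb U$ are small. ∎

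The neighborhoods do not shrink as $\varepsilon\to0$. The next two subsections contain the two ingredients of Theorem 4.

### 3.2 A causal normal form

The idea is visible for $\dot x=x+x^2+v$ with $|v|\le1/8$. Define
$$\dot\vartheta=1-\vartheta+v\vartheta^2,\qquad \xi=\frac{x}{1+\vartheta x}.$$
The filter $\vartheta$ is contracting on its invariant interval $[1/2,2]$. A direct computation gives $\dot\xi=(1-2\vartheta v)\xi+v$. Thus the nonlinearity has moved into a stable filter and a readout, and the unstable equation is affine.

In general, we replace $\vartheta$ by the whole input history. Let $\Omega$ be the set of measurable $\omega:(-\infty,0]\to\mathbb V$, which is compact and metrizable in the weak-$*$ topology. For $v:\mathbb R\to\mathbb V$, define $v_t\in\Omega$ by $v_t(s)=v(t+s)$. A map on $\Omega\times\mathbb R^d$ is *regular* if it and all its derivatives in the second argument are jointly continuous.

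**Proposition 6.** *Let Assumption 3 hold, and let the modified $f,g$ be smooth with bounded derivatives of every positive order. Write $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_j\in\mathbb R^{n_j}$. There are regular maps $o,S,a_j,Q_j$, with $a_j$ affine in $v$, such that $\Gamma(\omega,\xi)=o(\omega)+S(\omega,\xi)\xi$ has the following properties.*

*(a) The map $\xi\mapsto\Gamma(\omega,\xi)_{\ge1}$ is a diffeomorphism of $\mathbb R^{n-n_0}$ that fixes $0$ and has a regular inverse.*

*(b) If $e$ is locally bounded and*
$$\dot\xi_j=a_j(v_t,v)\xi_j+Q_j(v_t,\xi_{<j})\operatorname{col}\big(o(v_t),\xi_{<j},v\big)+e_j\tag{5}$$
*for $j\in[1:k]$, then $x=\Gamma(v_t,\xi)$ satisfies $\dot x=F(x,v)+\partial_\xi\Gamma(v_t,\xi)\,e$.*

*(c) We have $o(\omega)=\int_{-\infty}^0\kappa(\omega,s)\omega(s)\,ds$, where $\kappa$ is continuous and $|\kappa(\omega,s)|\le ce^{2\sigma s}$ for some $\sigma>0$.*

*Proof.* See Appendix A. ∎

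### 3.3 Bilinear realization

Continuous functions of $v_t$ can be approximated by polynomials in the states of finitely many linear filters
$$\dot\eta_i=-\lambda_i\eta_i+v^{(i)},\qquad\eta_i(0)=0,\tag{6}$$
where each $v^{(i)}$ is a component of $v$. It remains to realize $\dot\xi=a(\eta,v)\xi+h$, which may be unstable. We use a Carleman truncation [16] for the observables $\eta^\alpha\xi$. It truncates only in the stable variables $\eta$.

**Proposition 7.** *Let $a(\eta,v)=\sum_{|\beta|\le\ell}a_\beta(v)\eta^\beta$ be a square matrix polynomial with $a_\beta$ affine in $v$. Suppose that $|a(\eta,v)|\le\min_i\lambda_i-1$ along all solutions of (6) with inputs in $\mathbb V$. For $|\alpha|\le M$, let $\zeta_\alpha(0)=0$ and*
$$\dot\zeta_\alpha=-(\alpha\cdot\lambda)\zeta_\alpha+\sum_i\alpha_iv^{(i)}\zeta_{\alpha-\mathbf e_i}+\sum_\beta a_\beta(v)\zeta_{\alpha+\beta}+\eta^\alpha h,\tag{7}$$
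*where $\mathbf e_i$ is the $i$-th unit multi-index and $\zeta_\alpha\equiv0$ for $|\alpha|>M$. For every $\delta>0$, there is an $M$ such that*
$$\|\dot\zeta_0-a(\eta,v)\zeta_0-h\|_p\le\delta\|\zeta_0\|_p$$
*for all $T$, all $p\in[1,\infty]$, all inputs in $\mathbb V$, and all locally bounded $h$.*

*Proof.* See Appendix B. ∎

## 4 Closed-loop guarantees for every controller

We compare plant and surrogate through their trajectories, in the spirit of the nonlinear gap metric [17]. A trajectory is a triple $(x,u,w)$ on an interval $[0,T]$. For the surrogate, $x$ stands for the output $\hat x$.

Let $K$ be the maximum of $|x^\circ|+|(x,u)|+|w|$ over $x^\circ,x\in\mathbb X$ and $(u,w)\in\mathbb V$. Let $\mathbb W_\varepsilon$ consist of the points whose closed $\varepsilon K$-ball lies in $\mathbb W$.

**Theorem 8.** *Let the surrogate be $\varepsilon$-faithful.*

*(a) For each surrogate trajectory $(x,u,\hat w)$ in $\mathbb X\times\mathbb U\times\mathbb W_\varepsilon$, there is a plant trajectory $(x,u,w)$ with $w$ in $\mathbb W$.*

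*(b) For each plant trajectory $(x,u,w)$ in $\operatorname{int}\mathbb X\times\mathbb U\times\mathbb W_\varepsilon$, there is a surrogate trajectory $(x,u,\hat w)$ with $\hat w$ in $\mathbb W$.*

*In both cases, for all $p\in[1,\infty]$,*
$$\|w-\hat w\|_p\le\varepsilon\big(|x(0)|+\|(x,u)\|_p+\|\hat w\|_p\big).\tag{8}$$

*Proof.* By (3) with $p=\infty$, we have $|r|\le\varepsilon K$ almost everywhere while $\hat x\in\mathbb X$. For (a), take $w=\hat w+r$.

For (b), drive the surrogate with $u$ and $\hat w=w-\operatorname{sat}(r(z,u))$, where $\operatorname{sat}$ projects onto the ball of radius $\varepsilon K$. This feedback is locally Lipschitz in $z$ and takes values in $\mathbb W$, so the solution exists on $[0,T]$. While $\hat x\in\mathbb X$, the saturation is inactive. Hence $\hat x$ solves (1) with input $(u,w)$ and equals $x$. Since $x$ stays in $\operatorname{int}\mathbb X$, this holds on all of $[0,T]$. In both cases, (8) is (3). ∎

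By a *controller*, we mean any set of signal pairs $(x,u)$, with $u$ in $\mathbb U$, that is closed under restriction to initial intervals. Closed-loop trajectories are those whose pair $(x,u)$ belongs to this set. This includes dynamic, discontinuous, sampled-data, and predictive controllers.

**Corollary 9.** *Fix an $\varepsilon$-faithful surrogate, a controller, $p\in[1,\infty]$, and sets $\mathbb X_0\subseteq\mathbb X_1\subset\operatorname{int}\mathbb X$ with $\mathbb X_1$ compact. Suppose that, for one of the two systems, all closed-loop trajectories from $\mathbb X_0$ with disturbance in $\mathbb W$ remain in $\mathbb X_1$ and satisfy*
$$\|(x,u)\|_p\le\gamma\|w\|_p+\beta|x(0)|,$$
*where $\beta,\gamma\ge0$ and $\varepsilon(1+\gamma)<1$. Then, for the other system, all closed-loop trajectories from $\mathbb X_0$ with disturbance in $\mathbb W_\varepsilon$ remain in $\mathbb X_1$ and satisfy*
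$$\|(x,u)\|_p\le\frac{\gamma\|w\|_p+(\beta+\varepsilon\gamma)|x(0)|}{1-\varepsilon(1+\gamma)}.$$

*Proof.* A trajectory that leaves $\mathbb X_1$ has an initial segment in $\operatorname{int}\mathbb X$ ending outside $\mathbb X_1$. Theorem 8 transfers this segment to the first system, which is a contradiction. Hence whole trajectories transfer. Let $w_1,w_2$ be the disturbances of the first and second system. In either direction, (8) gives
$$(1-\varepsilon)\|w_1\|_p\le\|w_2\|_p+\varepsilon\big(|x(0)|+\|(x,u)\|_p\big).$$
Insert this into the assumed gain bound. ∎

Under Assumption 3, performance on the surrogate is therefore attainable on the plant and conversely, up to an arbitrarily small loss. The surrogate is chosen before the controller.

These statements concern states reached from $\Phi(\mathbb X)$. Our lifted state contains monomials whose algebraic relations are preserved by (2) but need not be attracting. We do not claim that $(A,B_0)$ is stabilizable, or that the programs in [1], which range over all of $\mathbb R^N$, become feasible. Quadratic certificates on the whole lifted space have separate limitations [18].

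## 5 An obstruction in every dimension

A compact set $\mathcal N$ is *isolating* for a vector field if every solution that stays in $\mathcal N$ for all $t\in\mathbb R$ stays in $\operatorname{int}\mathcal N$ [19].

**Theorem 10.** *Let $\bar u\in\mathbb U$, and let $\mathcal N\subseteq\mathbb X$ be isolating for $F_0=f+g\bar u$. Suppose that $\mathcal N$ contains an equilibrium $x_*$ of $F_0$, every neighborhood of which contains*

*(a) a point whose forward solution leaves $\mathcal N$, and*

*(b) a point whose forward solution stays in $\operatorname{int}\mathcal N$ and converges to an equilibrium with Hurwitz Jacobian.*

*Then there is an $\varepsilon_0>0$ such that no surrogate, of any dimension and with any lifting, is $\varepsilon_0$-faithful.*

*Proof.* See Appendix D. ∎

The reason is that the bounded outputs of a linear system depend continuously on the initial state, uniformly in time. They cannot reproduce the edge of a basin of attraction.

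## 6 Examples

**Corollary 11.** *Consider the scalar system $\dot x=f(x)+u+w$ on an interval $\mathbb X$ with $-f(\mathbb X)\subseteq\mathbb U$. It has $\varepsilon$-faithful surrogates for all $\varepsilon>0$ if and only if $f$ is monotone on $\mathbb X$.*

*Proof.* If $f$ is monotone, add $\pm\delta x$ so that its derivative does not vanish, and extend it affinely outside $\mathbb X$. Theorem 4 and Remark 2 give the claim.

Otherwise, Sard's theorem gives a regular value $-\bar u$ that $f$ takes at least twice in $\operatorname{int}\mathbb X$. Of two consecutive zeros of $f+\bar u$, one repels and one attracts. Apply Theorem 10, with $x_*$ the repelling zero and $\mathcal N$ slightly larger than the interval between them. ∎

Next, consider the damped inverted pendulum
$$\dot\theta_1=\theta_2+w_1,\qquad\dot\theta_2=\sin\theta_1-b\theta_2+u+w_2,\qquad b>0,$$
on $\mathbb X=[-\bar\theta_1,\bar\theta_1]\times[-\bar\theta_2,\bar\theta_2]$, with $[-1,1]\subseteq\mathbb U$.

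**Corollary 12.** *This system has $\varepsilon$-faithful surrogates for all $\varepsilon>0$ if and only if $\bar\theta_1\le\pi/2$.*

*Proof.* Let $\bar\theta_1\le\pi/2$. Replace $\sin\theta_1$ by $\sin\theta_1+\delta\theta_1$ and extend it affinely. The Jacobians are $J=\begin{bmatrix}0&1\\s&-b\end{bmatrix}$ with $s\in[\delta,1+\delta]$. Along $\dot\theta=J\theta$, the indefinite form $b\theta_1^2+2\theta_1\theta_2$ has derivative $2s\theta_1^2+2\theta_2^2$. Diagonalizing the form gives Assumption 3 with one unstable direction. Apply Theorem 4 and Remark 2.

Let $\bar\theta_1>\pi/2$. Fix a small closed disc $\mathcal N\subset\mathbb X$ around $(\pi/2,0)$ and set $\bar u=-\cos\delta$. For small $\delta$, the equilibria in $\mathcal N$ are a saddle $x_*=(\pi/2-\delta,0)$ and a sink $(\pi/2+\delta,0)$. The energy $E=\theta_2^2/2+\cos\theta_1+\theta_1\cos\delta$ satisfies $\dot E=-b\theta_2^2$.

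In $\mathcal N$, the set $\{E<E(x_*)\}$ has two parts, both adjacent to $x_*$. The left part contains no equilibrium. The right part is a well around the sink, which shrinks to the center of $\mathcal N$ as $\delta\to0$. By LaSalle's principle, solutions in the left part leave $\mathcal N$, and solutions in the well converge to the sink. Every nonconstant complete solution in $\mathcal N$ runs from the saddle to the sink within the well. Hence Theorem 10 applies. ∎

## 7 Conclusion

Hyperbolic plants satisfying the spectral condition have bilinear surrogates that reproduce their closed-loop behavior for every controller, with arbitrarily small proportional error on an infinite horizon. An isolated saddle–sink connection rules this out, and for the pendulum the two results meet exactly. It remains open whether Assumption 3(ii) can be removed on large domains with several unstable directions, and how the dimension must grow as $\varepsilon\to0$.

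## A Proof of Proposition 6

For functions on $(-\infty,0]$, set $\|\varphi\|_{(\lambda)}=\operatorname{ess\,sup}_{t\le0}e^{-\lambda t}|\varphi(t)|$.

**Lemma 13.** *Let $\mathcal J$ have a $(j,\lambda)$-gap with matrix $P$. Let $J:(-\infty,0]\to\mathcal J$ be measurable and $\|h\|_{(\lambda)}<\infty$. Then*
$$\dot\varphi=J\varphi+h,\qquad\varphi_{\ge j}(0)=b$$
*has exactly one solution with $\|\varphi\|_{(\lambda)}<\infty$. It satisfies $\|\varphi\|_{(\lambda)}\le c(\|h\|_{(\lambda)}+|b|)$. If $h=0$, then $|\varphi(0)|^2\le c\,\varphi(0)^\top P\varphi(0)$. The constants do not depend on $J$.*

*Proof.* Multiplying by $e^{-\lambda t}$ reduces to $\lambda=0$. Let $\varphi$ be a bounded solution, $q=\varphi^\top P\varphi$, and $H=\|h\|_{(0)}$. By (4),
$$\dot q\ge c_1|\varphi|^2-c_2H^2.\tag{9}$$
Thus $\dot q\ge c_3|q|$ whenever $|q|>c_4H^2$. Boundedness in backward time forces $q\ge-c_4H^2$. Also $q\le\max\{q(0),c_4H^2\}$, and $q(0)\le c|b|^2$.

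Integrating (9) gives $\int_{t-1}^t|\varphi|^2\le c(H^2+|b|^2)$. Gronwall's inequality on $[t-1,t]$ gives the asserted bound, and hence uniqueness. If $h=0$, then $q\ge0$, so $q(0)\ge c_1\int_{-1}^0|\varphi|^2\ge|\varphi(0)|^2/c$.

The matrix $\operatorname{diag}(-I,I)$ satisfies (4) with the same $P$, and for it the problem is explicitly solvable. The estimate holds uniformly on the segment from this matrix to $J$. The method of continuity [20, Thm. 5.2], applied on $W^{1,\infty}$, gives existence. ∎

We use the Hadamard–Lévy theorem [21]: a $C^1$ map between Banach spaces whose derivative is everywhere invertible, with uniformly bounded inverse, is a global diffeomorphism.

**Step 1: invariant leaves.** Fix $\omega\in\Omega$. The map
$$x(\cdot)\mapsto\big(\dot x-F(x,\omega),\,x_{\ge1}(0)\big)$$
from $W^{1,\infty}(-\infty,0]$ to $\mathcal L_\infty\times\mathbb R^{n-n_0}$ is smooth. By Lemma 13, it is a diffeomorphism with Lipschitz inverse. Hence, for each $b$, exactly one bounded backward solution has $x_{\ge1}(0)=b$, and $\sup|x|\le c(1+|b|)$. The endpoints $x(0)$ form a graph $\mathcal M(\omega)$ over $x_{\ge1}$. Let $o(\omega)$ be its point with $b=0$.

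Given such a solution and $j\in[1:k]$, apply the same argument to
$$\varphi\mapsto\big(\dot\varphi-F(x+\varphi,\omega)+F(x,\omega),\,\varphi_{\ge j}(0)\big)$$
in the spaces weighted by $\|\cdot\|_{(\mu_j)}$. This map is jointly smooth in $(x,\varphi)$, since the difference of the $F$-terms is $\int_0^1\partial_xF(x+\tau\varphi,\omega)\,d\tau\,\varphi$. Thus the endpoints of the solutions $x'$ with $\|x'-x\|_{(\mu_j)}<\infty$ form a graph over $x_{\ge j}$. We call it the *$j$-leaf* through $x(0)$. The $(k+1)$-leaves are points.

The $j$-leaves partition $\mathcal M(\omega)$, and each is a union of $(j+1)$-leaves. The only $1$-leaf is $\mathcal M(\omega)$ itself. Indeed, the difference of two bounded solutions solves $\dot\varphi=J\varphi$ with $J(t)\in\mathcal J$. Existence in Lemma 13 for $(1,\mu_1)$ and uniqueness for $(1,0)$ show that $\|\varphi\|_{(\mu_1)}<\infty$. The flow of (1) maps $\mathcal M(v_s)$ onto $\mathcal M(v_t)$, and leaves onto leaves.

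By the implicit function theorem, these solutions are smooth in their boundary values, in the respective norms. Their derivatives are locally bounded, uniformly in $\omega$. In particular, all derivatives of $x(-t)$ with respect to $b$ are $O(e^{-\mu_1t})$.

If $\omega_i\to\omega$, the corresponding solutions have locally uniformly convergent subsequences. Since $F$ is affine in the input, each limit solves the problem for $\omega$. Uniqueness gives continuity in $\omega$. The bounds on higher derivatives then give continuity of all derivatives. All the graphs are therefore regular.

**Step 2: triangular coordinates.** For $x\in\mathcal M(\omega)$, let $\pi_j$ be the point of its $(j+1)$-leaf whose blocks of index greater than $j$ vanish. Thus $\pi_0=o(\omega)$ and $\pi_k=x$. Set $y_j=(\pi_j)_j$.

Conversely, $\pi_j$ is the point of the $j$-leaf through $\pi_{j-1}$ with $(\pi_j)_{\ge j}=(y_j,0,\dots,0)$. Hence $b\mapsto y$ is a regular bijection with regular inverse. The point $\pi_j$ depends only on $(\omega,y_{\le j})$, and the $(j+1)$-leaves are the level sets of $y_{\le j}$.

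Consider a solution $x(t)\in\mathcal M(v_t)$. Let $\psi(b')$ parametrize its $(j+1)$-leaf at time $t_0$ by the blocks $b'=x_{>j}$. Then $\pi_j(t)$ is the image of $\psi(b'(t))$ under the flow, where $b'(t)$ is determined by $\pi_j(t)_{>j}=0$. By the implicit function theorem, $b'$ is Lipschitz near $t_0$. If $t_0$ is a Lebesgue point of $v$, differentiation gives
$$\dot\pi_j=F(\pi_j,v)-\partial\psi(0)\,F(\pi_j,v)_{>j}.$$
Consequently, for a regular matrix $R_j$,
$$\dot y_j=Y_j(v_t,v,y_{\le j}):=R_j(v_t,y_{\le j})\,F(\pi_j,v).\tag{10}$$

**Step 3: growth of a diagonal block.** Let $\Psi_t(y)$ be the solution of (10) at time $-t$, for the history $\omega$ and the value $y$ at time $0$. Write $\partial_j=\partial/\partial y_j$ and $D_t(y)=\partial_j\Psi_t(y)_j$. We claim that
$$|D_t(0)|\le ce^{-\mu_jt},\qquad|D_t(0)^{-1}|\le ce^{\nu_jt}.\tag{11}$$

Let $\varphi$ be the variation of the backward solution through $o(\omega)$ in the direction $y_j=h$. It is tangent to the $j$-leaf, and $\varphi_{\ge j}(0)=(h,0)$. Let $\mathcal E$ be the tangent space of the $(j+1)$-leaf at time $-t$. The backward solution stays in a fixed compact set, where the coordinate changes and their inverses have bounded derivatives. Thus $|D_t(0)h|$ is uniformly comparable to $\Delta=\operatorname{dist}(\varphi(-t),\mathcal E)$. Lemma 13 gives the first bound.

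For the second, take $P$ from the $(j+1,\nu_j)$-gap. The function $e^{-2\nu_js}\varphi(s)^\top P\varphi(s)$ is nondecreasing, and it is at most $-|h|^2/c$ at $s=0$. Since $\nu_j\le\mu_{j+1}$, Lemma 13 shows that $P$ is uniformly positive definite on $\mathcal E$; for $j=k$, we have $\mathcal E=\{0\}$. Split $\varphi(-t)$ into its nearest point in $\mathcal E$ and a remainder of norm $\Delta$. Young's inequality gives
$$-c\Delta^2\le\varphi(-t)^\top P\varphi(-t)\le-e^{-2\nu_jt}|h|^2/c,$$
which proves (11).

By Assumption 3(ii), it follows that $|D_t(0)|\,|D_t(0)^{-1}|\le ce^{\rho t}$ for some $\rho<\mu_1$. If $n_j=1$, this holds with $\rho=0$.

**Step 4: linearizing a block.** We use the limit construction of non-stationary linearization; see [12, Sec. 2] for the classical statement. The matrix $\Theta^t(y)=D_t(0)^{-1}D_t(y)$ satisfies
$$\partial_t\Theta^t=D_t(0)^{-1}\big[\partial_jY_j(\Psi_t(0))-\partial_jY_j(\Psi_t(y))\big]D_t(0)\,\Theta^t,$$
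where $Y_j$ is evaluated with the input and history at time $-t$. By Steps 1 and 3, the coefficient and all its $y$-derivatives are $O(e^{(\rho-\mu_1)t})$, locally uniformly in $y$ and uniformly in $\omega$. Hence $\Theta^t$ and its inverse converge with all derivatives. The limit $\Theta_j$ is regular and invertible, and $\Theta_j(\omega,0)=I$.

Integrating in $y_j$ shows that
$$\xi_j=H_j(\omega,y_{\le j}):=\lim_{t\to\infty}D_t(0)^{-1}\big[\Psi_t(y_{\le j})_j-\Psi_t(y_{<j},0)_j\big]$$
exists and is regular, with $\partial_jH_j=\Theta_j$ and $H_j(\omega,y_{<j},0)=0$.

Let $\chi$ be the solution map of (10) from time $s$ to time $s_0$. Composing backward flows in the limit gives
$$H_j(v_s,y)=G\big[H_j(v_{s_0},\chi(y))-H_j(v_{s_0},\chi(y_{<j},0))\big],\tag{12}$$
where $G^{-1}=\Theta_j(v_{s_0},\chi(0))\,\partial_j\chi_j(0)$.

The map $y_j\mapsto H_j$ is bijective. To see this, let $s_0\to-\infty$ in (12). Then $G^{-1}\to0$ by (11). Any two backward solutions stay bounded and approach each other. On compact sets, the inverse function theorem for $y_j\mapsto H_j$ holds with radii independent of $\omega$. Local injectivity and local surjectivity at time $s_0$ thus give the global properties at time $s$. Therefore $y\mapsto\xi$ is a triangular diffeomorphism with regular inverse.

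**Step 5: properties (a) and (b).** Let $\Gamma(\omega,\xi)$ be the point of $\mathcal M(\omega)$ with coordinates $\xi$, and let $S=\int_0^1\partial_\xi\Gamma(\omega,\tau\xi)\,d\tau$. This gives (a).

Along a solution, $\chi(y(s))=y(s_0)$, so (12) shows that $\xi_j$ is locally Lipschitz. At a Lebesgue point $s_0$ of $v$, the derivative of $\chi$ with respect to $s$ is $-Y$. Differentiating (12) at $s=s_0$ gives
$$\dot\xi_j=a_j\xi_j+(\Theta_jY_j)(y_{<j},0),\qquad a_j=\partial_jY_j(0)+\partial_y\Theta_j(0)[Y(0)].$$
The matrix $a_j$ depends only on $(v_t,v)$ and is affine in $v$.

At $y_j=0$, we have $\pi_j=\pi_{j-1}=\Gamma(\omega,(\xi_{<j},0))$. Insert $\Gamma=o+S\xi$ and $f(x)=\int_0^1\partial f(\tau x)\,d\tau\,x$ into (10). This puts the second term into the form required in (5), and proves (b) for $e=0$.

Consequently, $\Gamma(v_t,\cdot)$ is the composition of the unforced flow of (5) from $t$ to $t_0$, the map $\Gamma(v_{t_0},\cdot)$, and the flow of (1) from $t_0$ to $t$. The chain rule at almost every $t_0$ gives (b) for general $e$.

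**Step 6: property (c).** The backward solution through $o(\omega)$ satisfies
$$\dot x=J(s)x+[\,g(x)\ \ I\,]\,\omega,\qquad J(s)=\int_0^1\partial f(\tau x(s))\,d\tau\in\mathcal J.$$
Let $P$ belong to the $(1,0)$-gap. Then $-\mathcal J^\top$ satisfies (4) with $-P^{-1}$ and $\lambda=0$, and hence also with a small $\lambda=2\sigma>0$. Apply Lemma 13 with the two groups of blocks exchanged. It gives a solution $Z(s)\in\mathbb R^{n\times n_0}$ of $\dot Z=-J^\top Z$ with block $Z_0(0)=I$ and $|Z(s)|\le ce^{2\sigma s}$. As in Step 1, $Z$ is continuous in $(\omega,s)$. Integrating the derivative of $Z^\top x$ gives
$$o(\omega)_0=\int_{-\infty}^0Z(s)^\top[\,g(x(s))\ \ I\,]\,\omega(s)\,ds.$$
The other blocks of $o$ vanish. ∎

## B Proof of Proposition 7

Write $\|\cdot\|=\|\cdot\|_p$ and take $\ell\ge1$. Constants do not depend on $M,T,p,v,h$. We repeatedly use Young's convolution inequality: if $\varphi(0)=0$ and $\frac{d}{dt}|\varphi|\le-\lambda|\varphi|+|\psi|$, then $\|\varphi\|\le\|\psi\|/\lambda$.

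**Step 1: the states grow at most exponentially in $|\alpha|$.** Let $\bar v=\max_{\mathbb V}|v|$ and $R=\max\{1,8\bar v\}$, so that $|\eta_i|\le R$. Put $\zeta^*=\max_\alpha R^{-|\alpha|}\|\zeta_\alpha\|$.

The defects $\Delta_\alpha=\zeta_\alpha-\eta^\alpha\zeta_0$ satisfy $\|\Delta_\alpha\|\le2R^{|\alpha|}\zeta^*$. For $|\alpha|\le M$,
$$\dot\Delta_\alpha=-(\alpha\cdot\lambda)\Delta_\alpha+\sum_i\alpha_iv^{(i)}\Delta_{\alpha-\mathbf e_i}+\sum_\beta a_\beta(\zeta_{\alpha+\beta}-\eta^\alpha\zeta_\beta),$$
in which $h$ has cancelled. Since $\alpha\cdot\lambda\ge|\alpha|$, we obtain
$$R^{-|\alpha|}\|\Delta_\alpha\|\le\Big(\frac14+\frac c{|\alpha|}\Big)\zeta^*,\qquad1\le|\alpha|\le M.$$
Fix an integer $M_0\ge\max\{\ell,4c\}$ and take $M>M_0$. For $|\alpha|>M_0$, we get $R^{-|\alpha|}\|\zeta_\alpha\|\le\zeta^*/2+\|\zeta_0\|$. Hence
$$\zeta^*\le2\max_{|\alpha|\le M_0}\|\zeta_\alpha\|.\tag{13}$$

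**Step 2: centered moments.** Define a linear map $\mathcal Z$ on polynomials in a formal variable $X$ by $\mathcal Z(X^\alpha)=\zeta_\alpha$, with matrix coefficients acting from the left. For a scalar polynomial $q$ of degree at most $M$, equation (7) reads
$$\tfrac d{dt}\mathcal Z(q)=\mathcal Z(\mathcal Lq)+\mathcal Z(qa)+q(\eta)h,\qquad\mathcal L=\sum_i(v^{(i)}-\lambda_iX_i)\partial_{X_i}.$$
For every $\alpha$, set $m_\alpha=\mathcal Z((X-\eta)^\alpha)$. We have $(\partial_t+\mathcal L)(X-\eta)^\alpha=-(\alpha\cdot\lambda)(X-\eta)^\alpha$. Expanding $a$ around $\eta$ therefore gives
$$\dot m_\alpha=\big(a(\eta,v)-(\alpha\cdot\lambda)I\big)m_\alpha+\sum_{1\le|\beta|\le\ell}\frac{\partial_\eta^\beta a}{\beta!}\,m_{\alpha+\beta}\tag{14}$$
for $1\le|\alpha|\le M$. For $m_0=\zeta_0$, the same equation holds with $h$ added. The error to be estimated is thus at most $cm^*$, where $m^*=\max_{1\le|\alpha|\le M_0}\|m_\alpha\|$.

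The binomial theorem and (13) give, for all $\alpha$,
$$\|m_\alpha\|\le(2R)^{|\alpha|}\zeta^*\le c(2R)^{|\alpha|}\big(m^*+\|\zeta_0\|\big).\tag{15}$$

**Step 3: a factorial gain.** By hypothesis, $\alpha\cdot\lambda-|a|\ge|\alpha|$ for $\alpha\ne0$. Thus (14) yields
$$\|m_\alpha\|\le\frac c{|\alpha|}\max_{1\le|\beta|\le\ell}\|m_{\alpha+\beta}\|,\qquad1\le|\alpha|\le M.$$
Start at an index of order at most $M_0$ and iterate until the order exceeds $M$. The orders strictly increase, and there are at least $(M-M_0)/\ell$ steps. Together with (15),
$$m^*\le\epsilon_M\big(m^*+\|\zeta_0\|\big),\qquad\epsilon_M=c(2R)^{M+\ell}\sup_{i\ge(M-M_0)/\ell}\frac{c^i}{i!}.$$
The factorial dominates, so $\epsilon_M\to0$. All norms are finite on $[0,T]$. Hence $m^*\le2\epsilon_M\|\zeta_0\|$ for large $M$. ∎

## C Proof of Theorem 4

**Step 1: reductions.** We work with the modified plant. A linear change of $x$ and $w$ affects only constants. Mollify $f,g$ and subtract a constant to restore $f(0)=0$. The Jacobians remain in $\mathcal J$ by convexity. Since $\mathbb U$ is a neighborhood of $0$, the first derivatives of $f,g$ are bounded, so all derivatives of positive order are now bounded. On $\mathbb X\times\mathbb U$, the change in $F$ is an arbitrarily small multiple of $|(x,u)|$. By Remark 2, we may therefore assume the hypotheses of Proposition 6.

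Let $\mathbb B_0$ be a closed ball around $0$ with $\mathbb X$ in its interior. Let $\mathbb B_1,\mathbb B_2$ be the concentric balls with radii larger by $1$ and $2$. Enlarge $\mathbb W$ to contain the $1$-neighborhood of $\{x-f(\tau x):x\in\mathbb B_0,\ \tau\in[0,1]\}$.

By Proposition 6(a), $\Gamma(\omega,\xi)\in\mathbb B_1$ implies $|\xi|\le c|\Gamma(\omega,\xi)|$. Let $\Xi$ be a closed ball containing all such $\xi$. We first treat the zero initial state, with $v=0$ for $t<0$.

**Step 2: polynomial coefficients.** Fix $\lambda\ge\sigma+2+\max_j\sup|a_j|$ and a small $\delta\in(0,1)$. The functionals
$$\eta_l(\omega)=\int_{-\infty}^0e^{(\lambda+l)s}\omega(s)\,ds,\qquad l=0,1,\dots,$$
are continuous on $\Omega$. They separate points because polynomials in $e^s$ are dense. Along $v_t$, their components solve (6).

As in [9], the Stone–Weierstrass theorem gives polynomials $\hat a_j(\eta,v)$, $\hat Q_j(\eta,\xi_{<j})$, and $\hat S(\eta,\xi)$ in finitely many of these functionals. They approximate $a_j,Q_j,S$ within $\delta$ on $\Omega\times\Xi\times\mathbb V$, and $\hat a_j$ is affine in $v$. In particular, $|\hat a_j|\le\lambda-1$.

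For $o$, we need a proportional error. Cut off $\kappa$ for very negative $s$, which changes it by at most $\delta e^{\sigma s}/2$. Divide by $e^{\lambda s}$ and apply Stone–Weierstrass in $(\omega,e^s)$. This gives finitely many matrix polynomials $P_l$ with
$$\Big|\kappa(\omega,s)-\sum_lP_l(\eta)e^{(\lambda+l)s}\Big|\le\delta e^{\sigma s}.$$
The polynomial $\hat o=\sum_lP_l(\eta)\eta_l$ vanishes at $0$, and
$$\|o(v_\cdot)\|_p\le c\|v\|_p,\qquad\|o(v_\cdot)-\hat o(\eta)\|_p\le c\delta\|v\|_p.$$

Finally, choose a polynomial $\hat F=\hat f(x)+\hat g(x)u+w$ with $|\hat F-F|\le\delta|(x,u)|$ on $\mathbb B_2$. To obtain it, approximate $g$ and the matrix $\int_0^1\partial f(\tau x)\,d\tau$.

**Step 3: the surrogate.** For $j=1,\dots,k$ in turn, append the system (7), with accuracy $\delta$, for
$$a=\hat a_j,\qquad h=\hat Q_j(\eta,\hat\xi_{<j})\operatorname{col}(\hat o(\eta),\hat\xi_{<j},v).$$
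Let $\hat\xi_j$ be its component $\zeta_0$. Then set $\bar x=\hat o(\eta)+\hat S(\eta,\hat\xi)\hat\xi$ and append
$$\dot{\hat x}=\bar x-\hat x+\hat F(\bar x,v).\tag{16}$$

If a vector obeys a bilinear equation as in (2), so does the vector of its monomials of degrees one up to any fixed order. Each appended equation is bilinear in its new states and $v$, apart from a forcing term. That term is polynomial in earlier states, affine in $v$, and has no constant part. Adjoining enough monomials at each stage therefore gives a finite-dimensional system (2) with $C=[\,I\ \ 0\,]$. Its residual
$$r=\bar x-\hat x+\hat F(\bar x,v)-F(\hat x,v)\tag{17}$$
does not depend on $w$.

**Step 4: the residual bound.** Set $\tilde x=\Gamma(v_t,\hat\xi)$, so that $\tilde x(0)=0$. Consider an interval $[0,T]$ on which $\tilde x\in\mathbb B_1$, and put $\varrho_p=\|\tilde x\|_p+\|v\|_p$. The constants below do not depend on $\delta,p,T$.

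We have $\hat\xi\in\Xi$ and $|\hat\xi|\le c|\tilde x|$. By Step 2 and Proposition 7, $\hat\xi$ solves (5) with a defect $e$, and
$$\|e\|_p+\|\bar x-\tilde x\|_p\le c\delta\varrho_p.$$
For $p=\infty$ and small $\delta$, this shows that $\bar x\in\mathbb B_2$. Proposition 6(b) and (16) give
$$\tfrac d{dt}(\hat x-\tilde x)=-(\hat x-\tilde x)+(\bar x-\tilde x)+\hat F(\bar x,v)-F(\tilde x,v)-\partial_\xi\Gamma\,e.$$
Hence $\|\hat x-\tilde x\|_p\le c\delta\varrho_p$. For small $\delta$, we get $\varrho_p\le2(\|\hat x\|_p+\|v\|_p)$, and (17) yields
$$\|r\|_p\le c\delta\big(\|\hat x\|_p+\|v\|_p\big).\tag{18}$$
Moreover, $|\hat x-\tilde x|\le1/2$. Thus $\tilde x$ cannot leave $\mathbb B_1$ while $\hat x$ stays in $\mathbb B_0$. This proves (18) whenever $\hat x([0,T])\subseteq\mathbb B_0$.

**Step 5: the lifting.** For $x^\circ\in\operatorname{int}\mathbb B_0$, the path $x(t)=(1+t)x^\circ$ on $[-1,0]$ solves (1) with $u=0$ and $w=x^\circ-f(x(t))$. Start the surrogate at $z(-1)=0$ with $\hat w=w-r(z,0)$. The proof of Theorem 8(b), with (18) in place of (3), shows that $\hat w\in\mathbb W$ and $\hat x=x$. By (18), $\sup|\hat w|\le c|x^\circ|$.

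Define $\Phi(x^\circ)=z(0)$. This is the solution of a smooth differential equation with parameter $x^\circ$, so $\Phi$ is smooth. Also $\Phi(0)=0$ and $C\Phi(x^\circ)=x^\circ$, which gives the stated bounds on $\Phi$.

Now prepend this segment to any trajectory starting at $\Phi(x^\circ)$ and apply (18) on $[-1,T]$. The segment contributes at most $c|x^\circ|$ to each norm. Choosing $\delta$ small proves (3). ∎

## D Proof of Theorem 10

**Step 1: a margin from the boundary.** There is a $\rho>0$ with the following property. Every absolutely continuous path with $x(0)=x_*$ and $|\dot x-F_0(x)|\le2\rho$ that stays in $\mathcal N$ for all $t\ge0$ keeps distance at least $\rho$ from $\partial\mathcal N$.

Otherwise, take violating paths with $\rho\to0$. Extend them by $x_*$ to negative times, and shift the time of violation to zero. By Arzelà–Ascoli, a subsequence converges to a complete solution in $\mathcal N$ that touches $\partial\mathcal N$. This contradicts the isolating property.

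**Step 2: a family of inputs.** Start at $x_*$ with $u=\bar u$. Apply a constant disturbance $w=s\in\mathbb R^n$ on $[0,\tau]$, and $w=0$ afterwards. For small $\tau$, the derivative of $s\mapsto x(\tau)$ at $0$ is the invertible matrix $\int_0^\tau e^{t\,\partial F_0(x_*)}dt$.

Shrink $\rho$ so that $\mathbb D=\{|s|<\rho\}$ lies in $\mathbb W$ and the corresponding plant solutions stay in $\operatorname{int}\mathcal N$ on $[0,\tau]$. By the inverse function theorem, there are $s_a,s_b\in\mathbb D$ for which $x(\tau)$ has properties (a) and (b), respectively.

Both properties are robust. More precisely, there is a $\rho'\in(0,\rho]$ such that the following holds for paths with an additional error of size at most $\rho'$ while in $\mathcal N$. For $s=s_a$, the path leaves $\mathcal N$. For $|s-s_b|<\rho'$, it stays in $\mathcal N$ forever. This follows from Gronwall's inequality on a finite interval and, for (b), from a quadratic Lyapunov function at the sink.

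**Step 3: the contradiction.** Set $\varepsilon_0=\rho'/K$ and suppose that an $\varepsilon_0$-faithful surrogate exists. Let $z_s$ and $\hat x_s$ be its state and output for these inputs, starting at $\Phi(x_*)$. Define
$$\mathcal I=\{s\in\mathbb D:\ \hat x_s(t)\in\mathcal N\text{ for all }t\ge0\}.$$
While $\hat x_s$ stays in $\mathcal N$, we have $|r|\le\rho'$. By Step 2, $\mathcal I$ contains a neighborhood of $s_b$ and does not contain $s_a$.

After time $\tau$, the vector $(z_s,1)$ obeys a linear time-invariant system. The initial states with bounded output form a subspace $\mathcal S\subseteq\mathbb R^{N+1}$. On $\mathcal S$, the supremum of the output norm is a seminorm, and hence continuous.

The map $s\mapsto(z_s(\tau),1)$ is given by the exponential of a matrix that is affine in $s$, so it is analytic. It takes values in $\mathcal S$ near $s_b$, and therefore for all $s$. It follows that $s\mapsto\hat x_s$ is continuous in the supremum norm on $[0,\infty)$.

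Thus $\mathcal I$ is closed in $\mathbb D$, and by Step 1 it is also open. Since $\mathbb D$ is connected, $\mathcal I=\mathbb D$. This contradicts $s_a\notin\mathcal I$. ∎
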